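# Sharp Limits on the Invariance Attainable by Sequential Kernel Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel warping becomes cheap when each example is warped by its own invariances only. We determine how much invariance this *sequential* scheme can produce for the Gaussian kernel. The nuisance directions form an $r$-dimensional subspace, and the invariances move with the input and read $m$ values or derivatives of the predictor. For $m=\lfloor r^\alpha\rfloor$ with fixed non-integer $\alpha$, the best relative reduction in squared sensitivity is $(\sqrt2\,h+o(1))/\sqrt r$, where $h$ is the largest zero of the Hermite polynomial of degree $\lceil\alpha\rceil$. Reducing the sensitivity by a fraction $\delta\to0$, with $\delta^2r\to\infty$, takes $m=\exp((1+o(1))\delta^2r\log(1/\delta))$. Reducing it by a fixed fraction takes $m=e^{\Theta(r)}$. For fixed $r$, relative sensitivity $\varepsilon\to0$ takes $m=\Theta((\sqrt{\log(1/\varepsilon)}/\varepsilon)^r)$, with leading constant one when $r=1$. The lower bounds allow any number of invariances with arbitrary signed weights, while each upper bound uses a single invariance.

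## 1 Introduction

Many priors in supervised learning say that a predictor should vary little under certain perturbations of its input. They can be imposed by penalizing tangent derivatives [2], or more generally bounded linear functionals on a reproducing kernel Hilbert space (RKHS) [3]. Another route averages the kernel over a group of transformations, at the price of sampling the group [5, 6].

Ma, Ganapathiraman and Zhang [1], extending [4], turned such penalties into a representation. If the columns of $Z$ represent the functionals, the feature $\varphi(x)$ is *warped* to $(I+ZZ^*)^{-1/2}\varphi(x)$. Since one global $Z$ is expensive, they proposed *sequential invariance*, where each example has a small $Z_x$ of its own [1, §4.1]. They proved that warping is nonexpansive and, under smoothness assumptions, stable. They left for future work the case of representers that are transformed together with the input [1, §5].

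These guarantees do not say whether the warped feature is more invariant than the original one. The usual argument against low-rank corrections does not answer this either, because the spaces used by different examples together have infinite dimension. Moreover, the warped feature is a *signed* combination of nearby features, and cancellation might achieve much more than averaging does.

This paper answers the question for the Gaussian kernel, when the nuisance is an $r$-dimensional subspace and the representers move with the input. We measure cost by the number $m$ of values and derivatives that the invariances read. We measure invariance by the sensitivity of the normalized feature along the subspace, which equals $1$ before warping (§2). Polynomial budgets produce a staircase. One Laplacian penalty is asymptotically optimal for all budgets $r^\alpha$ with $1<\alpha<2$, and no polynomial budget reduces the sensitivity by more than $O(r^{-1/2})$. We find the exact exponent of the cost for small reductions beyond that scale (§3). For strong invariance, plain local averaging is nearly optimal (§4). Finally, the lower bounds extend, with explicit error terms, to input-dependent weights and to derivative penalties along rotations (§5).

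The underlying question is how flat a signed sum of $m$ Gaussians with free centers can be. Bernstein inequalities for Gaussian networks bound derivatives from above [18], and we need the reverse direction. The closest lower bounds we know concern approximation of a given target. Ma, Wu and Yang [7] use low-rank Toeplitz matrices to find the order of the best approximation by one-dimensional positive mixtures. Cottier and Chabaud [8] use Hankel matrices for one-mode sums of coherent states, which are Gaussian features with complex centers. They also prove a superpolynomial bound for a multimode Fock state.

Quantum optics offers a further tool. After a beam splitter, a sum of $m$ coherent states has entanglement entropy at most $\log m$. Gaussian states minimize this entropy under second-moment constraints [9], now also for many modes [10, 11]. This route cannot give our result. At sensitivity $1-\delta$, the Gaussian state has entropy $(\frac12+o(1))\delta^2r\log(1/\delta)$ as $\delta\to0$, which is only half of the true exponent.

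We instead use entropy to pass to a function of small average degree, in the spirit of Eldan's stochastic localization [12]. We then apply a quantitative form of the partial derivative method [13]. To our knowledge, the resulting staircase and the sharp constants are new.

## 2 Preliminaries

Rescale the input so that $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Let $\gamma$ be the standard Gaussian measure, in the dimension given by the context. We identify the feature of $x$ with
$$\varphi(x)=\big(\omega\mapsto e^{i\omega\cdot x}\big)\in L^2(\gamma).$$
The functional $f\mapsto (p(\partial)f)(x+y)$, for a real polynomial $p$, is then represented by the pointwise product $\varphi(x)\,p(i\omega)e^{i\omega\cdot y}$. The dot product is bilinear throughout, and inner products are conjugate-linear in the first argument.

**Stencils.** A *stencil* is a real linear space $E$ spanned by a finite family of functions $p(i\omega)e^{i\omega\cdot y}$. We require that the family contains $1$ and is closed under replacing $p$ by a partial derivative of $p$. The *size* of the stencil is $\dim E$. It counts the values and derivatives that are read, lower-order derivatives included.

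For example, evaluation at $x$ and $m-1$ other points has size $m$. The Laplacian along $r$ coordinates needs size $r+2$. Finite differences, derivatives of any order and finitely supported local averages are all covered.

**Sequential warping.** Let $Z_x$ have finitely many columns, all in $\varphi(x)E$, with the penalty weights absorbed into them. Following [1, Eq. (12)], set
$$\Psi(x)=(I+Z_xZ_x^*)^{-1/2}\varphi(x)\in\varphi(x)E. \tag{1}$$
Let $V$ be the nuisance subspace, spanned by the first $r$ coordinates. The warping is *covariant* if $Z_{x+v}=\varphi(v)Z_x$ for all $v\in V$. In words, the same functionals are applied at all points of $x+V$. The stencil need not lie along $V$.

**Sensitivity.** The sensitivity $s$ at $x$ is defined by
$$s^2=\frac1r\sum_{i=1}^r\frac{\|\partial_i\Psi(x)\|^2}{\|\Psi(x)\|^2}.$$
It equals $1$ for $\Psi=\varphi$, and it is unaffected by multiplying the features by a constant. Let $S(r,m)$ be the infimum of $s$ over all $d\ge r$ and all covariant warpings with a stencil of size at most $m$. Let $M(r,\varepsilon)$ be the least $m$ with $S(r,m)\le\varepsilon$.

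### 2.1 Warped features as exponential polynomials

The running example of [1], the directional derivative, already shows that the choice of functionals matters.

**Proposition 1.** *Let $\varphi$ be a differentiable map into a real Hilbert space with $\|\varphi\|$ constant. If every column of $Z_x$ is a directional derivative of $\varphi$ at $x$, then $\Psi(x)=\varphi(x)$.*

Indeed, differentiating $\|\varphi\|^2$ gives $Z_x^*\varphi(x)=0$. This covers Gaussian features and their cosine–sine approximation, for any directions and weights. It does not cover the projection approximation used for the convolutional experiments in [1], whose norm varies.

For general stencils, let $\mathcal E_m$ be the set of nonzero functions $u(\omega)=\sum_jp_j(\omega)e^{b_j\cdot\omega}$ on $\mathbb R^r$ whose translates span a space of dimension at most $m$. Here the sum is finite, the $p_j$ are complex polynomials, and $b_j\in\mathbb C^r$. Define
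$$\mathcal R(u)=\frac{\int|\omega|^2|u|^2\,d\gamma}{r\int|u|^2\,d\gamma},\qquad s_*(r,m)^2=\inf_{u\in\mathcal E_m}\mathcal R(u).$$

**Lemma 1.**

(a) *$S(r,m)\ge s_*(r,m)$.*

(b) *Let $u$ belong to a stencil of size $m$ along $V$, with $u(0)=1$ and $\|u\|^2\le\int u\,d\gamma$. Then $S(r,m)^2\le\mathcal R(u)$.*

(c) *The same conclusion holds if $u$ is a convex combination of $m$ features $\varphi(y_j)$ with $y_j\in V$.*

*In (b) and (c), one functional per example suffices, and it vanishes on all predictors that are constant along $V$.*

The proof is in Appendix A. We prove all lower bounds for $s_*$, and all upper bounds through (b) or (c).

## 3 Sequential Warping with Subexponential Stencils

Let $h_J$ be the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_J$. Thus $h_1=0$, $h_2=1$ and $h_3=\sqrt3$. It is the largest eigenvalue of the $J\times J$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{J-1}$. Hence
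$$h_J=\max_{\sum_{j=0}^{J-1}x_j^2=1}\ \sum_{j=1}^{J-1}2\sqrt j\,x_jx_{j-1}. \tag{2}$$
It is classical that $h_J<2\sqrt J$ and that $h_J/(2\sqrt J)\to1$.

**Theorem 1.** *Let $J\ge1$ be an integer, and suppose $\Lambda:=\log(r/J)\ge4$.*

(a) *If $m\le\big(r/(J\Lambda^{14})\big)^J$, then*
$$1-S(r,m)^2\le1-s_*(r,m)^2\le\sqrt{2/r}\,\big(h_J+8\sqrt{J/\Lambda}\big).$$

(b) *If $m\ge\sum_{j<J}2^j\binom rj$, then*
$$1-S(r,m)^2\ge\sqrt{2/r}\,\big(h_J-5\sqrt{J/\Lambda}\big).$$

**Corollary 1.** *Let $r\to\infty$.*

(a) *For every fixed non-integer $\alpha>0$,*
$$S(r,\lfloor r^\alpha\rfloor)^2=1-\frac{\sqrt2\,h_{\lceil\alpha\rceil}+o(1)}{\sqrt r}.$$

(b) *If $\delta\to0$ and $\delta^2r\to\infty$, then*
$$\log M(r,1-\delta)=(1+o(1))\,\delta^2r\log(1/\delta).$$

The proofs are in Appendix B. Three points deserve comment.

First, the leading gain is constant between consecutive integer powers of $r$. For $J=2$, the functional constructed in Theorem 1(b) is a multiple of the Laplacian along $V$. Enlarging its stencil to size $r^{1.99}$, with arbitrary points, derivatives and weights, changes only lower-order terms.

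Second, the number of columns of $Z_x$ plays no role. The stencil is the limiting resource, so a better selection of penalties on a given stencil cannot circumvent the bound.

Third, the result concerns the warping mechanism. A linear nuisance is easy to remove by other means, for instance by enlarging the bandwidth along $V$. Even on this easy instance, covariant sequential warping with a polynomial stencil achieves a vanishing gain.

### 3.1 Localization and partial derivatives

Let $\mu_{z,s}$ be the law of $z+\sqrt s\,\zeta$, where $\zeta\in\mathbb C^r$ is standard complex Gaussian with $\mathbb E|\zeta_i|^2=1$. The Bargmann transform [17]
$$U(\zeta)=\int u(\zeta+\omega)\,d\gamma(\omega)$$
maps $L^2(\gamma)$ unitarily onto the entire functions in $L^2(\mu_{0,1})$. It sends $\mathrm{He}_\alpha$ to $\zeta^\alpha$, and it turns multiplication by $\omega_i$ into $\zeta_i+\partial_i$, where $\partial_i$ is the adjoint of $\zeta_i$.

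For $u\in\mathcal E_m$, the function $U$ lies in the span of the translates of $u$, so $U\in\mathcal E_m$ as well. Norms of capital-letter functions are taken in $L^2(\mu_{0,1})$. With $\Delta=\sum_i\partial_i^2$, we have
$$Q(U):=2\|\nabla U\|^2+2\,\mathrm{Re}\langle U,\Delta U\rangle=r\,(\mathcal R(u)-1)\|u\|^2. \tag{3}$$
If $U_n$ denotes the homogeneous part of degree $n$, then $\|\nabla U\|^2=\sum_nn\|U_n\|^2$. So $\|\nabla U\|^2$ is the average degree of a unit vector $U$.

Theorem 1(a) rests on two lemmas. The first lowers the average degree to order $\log m$ while keeping most of a negative value of $Q$.

**Lemma 2.** *Let $U\in\mathcal E_m$ with $\|U\|=1$, and let $0<\eta<1$. There are $t\in(0,\eta)$ and a random unit vector $\tilde U\in\mathcal E_m$ such that*
$$\mathbb E\|\nabla\tilde U\|^2\le\frac{\log m}{\eta},\qquad \mathbb E\,Q(\tilde U)\le(1-t)\,Q(U).$$

The second limits the size of iterated Laplacians in low degree.

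**Lemma 3.** *For $U\in\mathcal E_m$ and $n\ge2J$, we have $\|\Delta^JU_n\|^2\le m\,n^{2J}\|U_n\|^2$.*

Together they show that $\tilde U$ has little weight on components divisible by $(\zeta\cdot\zeta)^J$. On the remaining components, $Q$ is controlled by the quadratic form (2).

## 4 The Cost of Strong Invariance

We now turn to reductions by a constant factor or more. The following elementary bounds hold in every dimension.

**Theorem 2.** *For all $r\ge1$ and $0<\varepsilon<1$,*
$$\Big(\frac{e^{-(1-\varepsilon^2)/2}}{\varepsilon}\Big)^r\le M(r,\varepsilon)\le3(r+2)\,\varepsilon^{-r-2}.$$
*The lower bound also holds for every $m$ with $s_*(r,m)\le\varepsilon$.*

The base on the left exceeds $1$, so $M(r,\varepsilon)=e^{\Theta(r)}$ for each fixed $\varepsilon$. The upper bound comes from Monte Carlo averaging. Signed weights and derivatives therefore improve on averaging by at most a constant factor per dimension, apart from the prefactor $3(r+2)\varepsilon^{-2}$. The lower bound uses the trace–rank argument of Vybíral [14], and we do not optimize its base.

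For a small number of nuisance directions, a logarithmic factor appears. Let $b_r$ be the volume of the unit ball of $\mathbb R^r$, and let $\lambda_r$ be its first Dirichlet eigenvalue. Let $\rho_r$ be the largest density of a lattice sphere packing in $\mathbb R^r$.

**Theorem 3.** *Fix $r$, and put $c_r=b_r^2\big(\sqrt{\lambda_r/r}\,/(2\pi)\big)^r$. As $\varepsilon\to0$,*
$$c_r-o(1)\ \le\ M(r,\varepsilon)\Big(\frac{\varepsilon}{\sqrt{\log(1/\varepsilon)}}\Big)^r\ \le\ \frac{c_r}{\rho_r}+o(1).$$
*The lower bound also holds for every $m$ with $s_*(r,m)\le\varepsilon$. In particular, $M(1,\varepsilon)\sim\sqrt{\log(1/\varepsilon)}/\varepsilon$.*

For $r=4$, the number of transformations in the experiments of [1], the two constants differ by the factor $16/\pi^2<1.63$. The lower bound combines the Toeplitz viewpoint of [7] with a density argument in the style of Landau [15] and the Faber–Krahn inequality. Both theorems are proved in Appendix C.

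The case $r=1$ is a sharp reverse Bernstein inequality. For $F(x)=\sum_{j\le m}a_je^{-(x-y_j)^2}$, Plancherel's identity gives $\|F'\|_2^2/\|F\|_2^2=\mathcal R(\sum_ja_j\varphi(y_j))$. The upper bound in Theorem 3 uses a sum of this form, so
$$\inf_{F\neq0}\frac{\|F'\|_2}{\|F\|_2}=(1+o(1))\,\frac{\sqrt{\log m}}{m}.$$

## 5 Input-Dependent Weights and Rotations

One might hope to escape these bounds by learning different weights for different inputs. With a fixed stencil, this helps only to the extent that the data are concentrated along $V$.

**Proposition 2.** *Let $E$ be a stencil of size $m$. Let $\Psi$ be any $C^1$ map on $x_0+V$ with $\Psi(x)\in\varphi(x)E$ and $\|\Psi(x)\|=1$. Let $p$ be a probability density on $x_0+V$ with finite Fisher information $I(p)=4\int|\nabla\sqrt p|^2$. Then*
$$\frac1r\sum_{i=1}^r\mathbb E_{x\sim p}\|\partial_i\Psi(x)\|^2\ \ge\ s_*(r,m)^2-\frac{I(p)}{4r}.$$

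For Gaussian data with standard deviation $\tau$ bandwidths in each direction of $V$, the loss is $1/(4\tau^2)$.

The bounds also transfer to derivative penalties along curved orbits.

**Proposition 3.** *Let $A_1,\dots,A_r$ be skew-symmetric matrices such that $A_1x,\dots,A_rx$ are orthonormal. Suppose the stencil at $x$ has size $m$ and consists of polynomials of degree at most $q$. Suppose also that the representers rotate with the input, that is, $Z_{Tx}(\omega)=Z_x(T^{-1}\omega)$ for all $T=e^{tA_i}$. Then*
$$\Big(\frac1r\sum_{i=1}^r\Big\|\frac{d}{dt}\Big|_{t=0}\Psi(e^{tA_i}x)\Big\|^2\Big)^{1/2}\ge\big(s_*(r,m)-q\max_i\|A_i\|\big)\,\|\Psi(x)\|.$$

For a general bandwidth $\sigma$, the error term is $q\sigma\max_i\|A_i\|$, so it is small for narrow kernels. Both propositions are proved in Appendix D.

**Conclusion.** For Gaussian features, covariant sequential warping needs an exponentially large stencil to reduce the sensitivity along a subspace by any fixed fraction. We determined the best gain for non-integer polynomial budgets, the exact exponent for small reductions, and the exact order in fixed dimension. These results concern one layer with exact features. They do not cover global warping, or stencils that vary arbitrarily along $V$. The exact exponential rate at fixed $\varepsilon$ and the constant in Theorem 3 for $r\ge2$ remain open.

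## A Proof of Lemma 1

We use the following elementary facts about $u\in\mathcal E_m$.

- The span of the translates of $u$ contains all derivatives and all complex translates of $u$.
- One can write $u(\xi+\xi')=\sum_{j\le m}f_j(\xi)g_j(\xi')$, with exponential polynomials $f_j$ and $g_j$.
- The class $\mathcal E_m$ is preserved by translations, dilations and multiplication by exponentials.

(a) Write $\Psi(x)=\varphi(x)u$ with $0\ne u\in E$. Multiplication by $\varphi(v)$ is unitary, so covariance gives $\Psi(x+v)=\varphi(v)\Psi(x)$. Splitting $\omega=(\omega_V,\omega_\perp)$, we obtain
$$s^2=\frac{\int|\omega_V|^2|u|^2\,d\gamma}{r\int|u|^2\,d\gamma}.$$
The complex span of $E$ is closed under differentiation, and hence under translation. Thus each slice $u(\cdot,\omega_\perp)$ is zero or belongs to $\mathcal E_m$. Apply the definition of $s_*$ to each slice and integrate over $\omega_\perp$.

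(b) Put $z=1-u$. If $z=0$, there is nothing to prove. Otherwise take the single column $Z_x=\sqrt\nu\,\varphi(x)z$. The corresponding functional reads only along $V$, and it annihilates constants because $z(0)=0$. By (1), $\Psi(x)=\varphi(x)(1-t_\nu z)$ with
$$t_\nu=\big(1-(1+\nu\|z\|^2)^{-1/2}\big)\frac{\langle z,1\rangle}{\|z\|^2}.$$
Now $\langle z,1\rangle-\|z\|^2=\int u\,d\gamma-\|u\|^2\ge0$. So $t_\nu=1$ is attained at a finite $\nu$ or approached as $\nu\to\infty$. Accordingly, $s^2$ attains or approaches $\mathcal R(u)$.

(c) If $u=\sum_ja_j\varphi(y_j)$, then $\sum_ja_j\langle\varphi(y_j),u\rangle=\|u\|^2$. Hence $\langle\varphi(y_j),u\rangle\ge\|u\|^2$ for some $j$. The function $\varphi(-y_j)u$ satisfies the hypotheses of (b) and has the same value of $\mathcal R$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 2

Define
$$a(z,s)=\min_{\beta\in\mathbb C^r}\int|\nabla U-\beta U|^2\,d\mu_{z,s}.$$
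The minimizer is $\beta=\int\bar U\,\nabla U\,d\mu_{z,s}\big/\int|U|^2\,d\mu_{z,s}$. The main step is the inequality
$$\int_0^1\!\!\int a(z,1-t)\,d\mu_{0,t}(z)\,dt\le\log m. \tag{4}$$

**An entropy.** Write $U(\zeta+\zeta')=\sum_{j\le m'}f_j(\zeta)g_j(\zeta')$ with $m'\le m$ minimal. Both families are then linearly independent. Given $(z,z',s)$ with $s>0$, regard this function as an element of $L^2(\mu_{z,s/2})\otimes L^2(\mu_{z',s/2})$. Its singular value decomposition is $\sum_{j\le m'}\sqrt{p_j}\,e_j\otimes e_j'$, with all $p_j>0$. Put
$$N=\sum_jp_j=\int|U|^2\,d\mu_{z+z',s},\qquad \Phi(z,z',s)=-\sum_jp_j\log\frac{p_j}{N}.$$
Then $0\le\Phi\le N\log m$.

Let $G_{jk}=\int\bar f_jf_k\,d\mu_{z,s/2}$ and $G'_{jk}=\int\bar g_jg_k\,d\mu_{z',s/2}$. These matrices are positive definite, and the $p_j$ are the eigenvalues of $G^\top G'$. So $\Phi=F(G,G')$ for a smooth function $F$.

By the heat equation, both $G$ and $G'$ are annihilated by
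$$\mathcal L=-\partial_s+\tfrac12\sum_i\big(\partial_{z_i}\partial_{\bar z_i}+\partial_{z_i'}\partial_{\bar z_i'}\big).$$
Moreover, $G$ does not depend on $z'$, and $G'$ does not depend on $z$. The chain rule therefore gives
$$\mathcal L\Phi=\tfrac12\sum_i\Big(D_G^2F[\partial_{z_i}G,\partial_{\bar z_i}G]+D_{G'}^2F[\partial_{z_i'}G',\partial_{\bar z_i'}G']\Big), \tag{5}$$
where the Hessians are extended complex-bilinearly.

**Its dissipation.** Fix $(z,z',s)$. We have
$$(\partial_iU)(\zeta+\zeta')=\sum_j\partial_if_j\otimes g_j=\sum_jf_j\otimes\partial_ig_j.$$
Hence this function lies in the span of the $e_j\otimes e_k'$. Let $\beta$ be the minimizer in $a(z+z',s)$, and write
$$(\partial_iU-\beta_iU)(\zeta+\zeta')=\sum_{j,k}C^i_{jk}\,e_j\otimes e_k'.$$
Then $\sum_{i,j,k}|C^i_{jk}|^2=a(z+z',s)$.

To compute the first Hessian in (5), change bases so that $f_j=\sqrt{p_j}\,e_j$ and $g_j=e_j'$. At the chosen point, $G=\mathrm{diag}(p)$ and $G'=I$. Also
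$$F(G,I)=-\mathrm{tr}(G\log G)+\mathrm{tr}\,G\,\log\mathrm{tr}\,G.$$
Let $\ell(p,q)=(\log p-\log q)/(p-q)$, with $\ell(p,p)=1/p$. The divided-difference formula for the Hessian of a trace function gives
$$D_G^2F[H,H^*]=-\sum_{j,k}|H_{jk}|^2\ell(p_j,p_k)+\frac{|\mathrm{tr}\,H|^2}{N}=-\sum_{j,k}\Big|\Big(H-\frac{\mathrm{tr}\,H}{N}G\Big)_{jk}\Big|^2\ell(p_j,p_k).$$

Take $H=\partial_{z_i}G$, so that $H^*=\partial_{\bar z_i}G$. Since the $f_j$ are holomorphic, $H_{jk}=\int\bar f_j\,\partial_if_k\,d\mu_{z,s/2}$. Hence $\mathrm{tr}\,H/N=\beta_i$ and $(H-\beta_iG)_{jk}=\sqrt{p_j}\,C^i_{jk}$.

The second Hessian in (5) is computed in the same way, with $p_k$ in place of $p_j$. The logarithmic mean is at most the arithmetic mean, so $(p+q)\ell(p,q)\ge2$. Thus
$$-\mathcal L\Phi=\tfrac12\sum_{i,j,k}|C^i_{jk}|^2(p_j+p_k)\,\ell(p_j,p_k)\ \ge\ a(z+z',s).$$

Let $X_t$ and $X_t'$ be independent complex Brownian motions, each with law $\mu_{0,t/2}$ at time $t$. By Itô's formula,
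$$\Phi(X_t,X_t',1-t)-\int_0^t\mathcal L\Phi(X_\tau,X_\tau',1-\tau)\,d\tau$$
is a local martingale on $[0,1)$. It is nonnegative, so it is a supermartingale. Its initial value is at most $\log m$. Since $\Phi\ge0$ and $X_t+X_t'\sim\mu_{0,t}$, this proves (4).

**Localizing.** By (4), there is $t\in(0,\eta)$ with $\int a(z,1-t)\,d\mu_{0,t}(z)\le(\log m)/\eta$. Put $s=1-t$ and $U^z(\zeta)=U(z+\sqrt s\,\zeta)\in\mathcal E_m$. Then
$$\min_\beta\|\nabla U^z-\beta U^z\|^2=s\,a(z,s).$$
Averaging $\mu_{z,s}$ over $z\sim\mu_{0,t}$ gives $\mu_{0,1}$. Each term in (3) contains exactly two derivatives. Therefore
$$\int\|U^z\|^2\,d\mu_{0,t}=1,\qquad \int Q(U^z)\,d\mu_{0,t}=s\,Q(U).$$

**Centering.** For $\beta\in\mathbb C^r$, the operator
$$(W_\beta P)(\zeta)=e^{-|\beta|^2/2-\beta\cdot\zeta}P(\zeta+\bar\beta)$$
is unitary and preserves $\mathcal E_m$. It satisfies $\nabla W_\beta=W_\beta(\nabla-\beta)$. For $\beta=\langle P,\nabla P\rangle/\|P\|^2$, expanding (3) gives
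$$\|\nabla W_\beta P\|^2=\|\nabla P-\beta P\|^2,\qquad Q(W_\beta P)=Q(P)-4|\mathrm{Re}\,\beta|^2\|P\|^2\le Q(P).$$
Draw $z$ from the probability measure $\|U^z\|^2\,d\mu_{0,t}(z)$. Set $\tilde U=W_\beta U^z/\|U^z\|$, with this choice of $\beta$ for $P=U^z$. Both claims follow. ∎

### B.2 Proof of Lemma 3

Write $U_n(\zeta)=(n!)^{-1/2}\sum T_{i_1\dots i_n}\zeta_{i_1}\cdots\zeta_{i_n}$ with $T$ symmetric. Then $\|U_n\|$ equals the Euclidean norm $\|T\|$.

The derivatives of $U_n$ of order $J$ are the parts of degree $n-J$ of the corresponding derivatives of $U$. They therefore span a space of dimension at most $m$. Equivalently, $T$ has rank at most $m$ as a matrix whose rows are indexed by its first $J$ indices.

Fix the last $n-2J$ indices. This leaves an $r^J\times r^J$ matrix of rank at most $m$. The squared modulus of its trace is at most $m$ times its squared Frobenius norm. The tensor $T'$ of all these traces thus satisfies $\|T'\|^2\le m\|T\|^2$. Finally,
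$$\|\Delta^JU_n\|^2=\frac{n!}{(n-2J)!}\,\|T'\|^2\le m\,n^{2J}\|U_n\|^2.\qquad∎$$

### B.3 Proof of Theorem 1(a)

**Harmonic decomposition.** Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$. The spaces $(\zeta\cdot\zeta)^j\mathcal H_l$, for $l,j\ge0$, form an orthogonal decomposition of the Bargmann space. For $P\in\mathcal H_l$ and $j\ge1$,
$$\Delta\big((\zeta\cdot\zeta)^jP\big)=c_{l,j}\,(\zeta\cdot\zeta)^{j-1}P,\qquad c_{l,j}=2j(r+2l+2j-2).$$
Multiplication by $\zeta\cdot\zeta$ is adjoint to $\Delta$. Hence $\Delta$ maps the $(l,j)$ space to the $(l,j-1)$ space as $\sqrt{c_{l,j}}$ times an isometry.

Let $\tilde U\in\mathcal E_m$ be a unit vector, and let $x_{l,j}$ be the norms of its components. By (3),
$$-Q(\tilde U)\le2\sum_{l\ge0,\,j\ge1}\sqrt{c_{l,j}}\;x_{l,j}x_{l,j-1}-2\sum_{l,j\ge0}(l+2j)\,x_{l,j}^2.$$
The arithmetic–geometric mean inequality gives $\sqrt{c_{l,j}}\le\sqrt{2jr}+(l+2j-1)$. In the terms coming from $l+2j-1$, use $2x_{l,j}x_{l,j-1}\le x_{l,j}^2+x_{l,j-1}^2$. The resulting coefficient of $x_{l,j}^2$ is $2(l+2j)$ when $j\ge1$, and $l+1$ when $j=0$. Therefore
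$$-Q(\tilde U)\le1+\sqrt{2r}\sum_{j\ge1}2\sqrt j\sum_lx_{l,j}x_{l,j-1}. \tag{6}$$

Since $c_{l,j}\ge2jr$, we also have
$$\|\Delta^J\tilde U_n\|^2\ge(2r)^JJ!\sum_{l+2j=n,\ j\ge J}x_{l,j}^2.$$
Lemma 3 then yields
$$\sum_{l+2j=n,\ j\ge J}x_{l,j}^2\le\frac{m\,n^{2J}}{(2r)^JJ!}\,\|\tilde U_n\|^2. \tag{7}$$

**Combining the lemmas.** Let $u\in\mathcal E_m$ be a unit vector. We may assume $Q(U)<0$. Apply Lemma 2 with $\eta=1/\Lambda$. The hypothesis on $m$ gives $\log m\le J\Lambda$, so $\mathbb E\|\nabla\tilde U\|^2\le J\Lambda^2$.

Put $q_j=\mathbb E\sum_lx_{l,j}^2$. Then $\sum_jq_j=1$ and
$$\sum_j(j+1)q_j\le1+\tfrac12J\Lambda^2\le J\Lambda^2.$$
Use Markov's inequality for the degrees $n>J\Lambda^5$, and use (7) for the remaining degrees. With $J!\ge(J/e)^J$, we obtain
$$\sum_{j\ge J}q_j\le\Lambda^{-3}+m\Big(\frac{eJ\Lambda^{10}}{2r}\Big)^J\le\Lambda^{-3}+\Big(\frac{e}{2\Lambda^4}\Big)^J\le2\Lambda^{-3}.$$

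Take expectations in (6) and apply Cauchy–Schwarz:
$$-\mathbb E\,Q(\tilde U)\le1+\sqrt{2r}\sum_{j\ge1}2\sqrt{j\,q_jq_{j-1}}.$$
By (2), the terms with $j<J$ sum to at most $h_J$. With $w=\sqrt{J/\Lambda}$, the remaining terms sum to at most
$$2\Big(\sum_{j\ge J}q_j\Big)^{1/2}\Big(\sum_{j\ge1}j\,q_{j-1}\Big)^{1/2}\le2\sqrt{2J/\Lambda}\le3w.$$
Also $1\le\sqrt{2r}\,w$. Hence
$$-(1-1/\Lambda)\,Q(U)\le\sqrt{2r}\,(h_J+4w).$$
Since $\Lambda\ge4$ and $h_J<2\sqrt J$,
$$\frac{h_J+4w}{1-1/\Lambda}\le(1+2/\Lambda)(h_J+4w)\le h_J+8w.$$
The claim follows from (3) and Lemma 1(a). ∎

### B.4 Proof of Theorem 1(b)

The construction is of sparse-grid type [16]. Let $\chi(t)=(1-t^2)/\sqrt2$, and define the orthonormal polynomials
$$\psi_j(\omega)=\binom rj^{-1/2}\sum_{\substack{I\subseteq\{1,\dots,r\}\\|I|=j}}\ \prod_{i\in I}\chi(\omega_i).$$
Let $x$ be the nonnegative maximizer in (2), and put $u=\sum_{j<J}x_j\psi_j$.

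This $u$ belongs to the stencil spanned by the monomials $(i\omega)^\alpha$ in which at most $J-1$ variables occur, each with exponent at most $2$. The size of this stencil is $\sum_{j<J}2^j\binom rj$.

For a standard Gaussian $t$, we have $\mathbb E(t^2-1)\chi(t)=-\sqrt2$ and $\mathbb E(t^2-1)\chi(t)^2=4$. In the basis $(\psi_j)$, the quadratic form of $|\omega|^2-r$ is therefore tridiagonal. Its diagonal entries are $4j$, and its $(j-1,j)$ entries are $-\sqrt{2j(r-j+1)}$. It follows that
$$r\,(1-\mathcal R(u))\ge\sqrt{2(r-J)}\;h_J-4J\ge\sqrt{2r}\,\big(h_J-5\sqrt{J/\Lambda}\big).$$
The last step uses $h_J<2\sqrt J$ and $J/r=e^{-\Lambda}\le1/\Lambda$.

It remains to check that $u$ is produced by a warping. The eigenvalue equation for $x$ gives $\sqrt j\,x_j\le h_Jx_{j-1}$. Since $(r-J)/2\ge4J\ge h_J^2$,
$$x_j\le x_0\,\frac{h_J^j}{\sqrt{j!}}\le x_0\Big(2^{-j}\binom rj\Big)^{1/2}=x_0\,\psi_j(0).$$
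Multiplying by $x_j$ and summing gives $\|u\|^2\le x_0\,u(0)=u(0)\int u\,d\gamma$. Lemma 1(b) now applies to $u/u(0)$. ∎

### B.5 Proof of Corollary 1

For (a), take $J=\lceil\alpha\rceil$. Since $J-1<\alpha<J$, both parts of Theorem 1 apply for large $r$, and $J/\Lambda\to0$.

For (b), fix $\kappa\in(0,1)$ and put $J_\pm=\lfloor(1\pm\kappa)\delta^2r/2\rfloor$. Then $J_\pm\to\infty$, and the corresponding $\Lambda_\pm=(2+o(1))\log(1/\delta)$ tend to infinity.

The bounds of Theorem 1 at $J_\pm$ equal $(2+o(1))\delta\sqrt{1\pm\kappa}$. The required gain is $1-(1-\delta)^2=(2+o(1))\delta$. So for large $r$,
$$\Big(\frac r{J_-\Lambda_-^{14}}\Big)^{J_-}<M(r,1-\delta)\le\Big(\frac{2er}{J_+}\Big)^{J_+}.$$
The logarithms of the two bounds are $(1\mp\kappa+o(1))\,\delta^2r\log(1/\delta)$, respectively. Let $\kappa\to0$. ∎

## C Proofs for Section 4

The lower bounds below are continuous in $\varepsilon$. It therefore suffices to prove them when some $u\in\mathcal E_m$ satisfies $\mathcal R(u)\le\varepsilon^2$.

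### C.1 Proof of Theorem 2

**Lower bound.** Let $\gamma_t=N(0,tI)$. The integral operator on $L^2(\gamma_{t/2})$ with kernel $u(\xi-\xi')$ has rank at most $m$. Its trace is $u(0)$, and its squared Hilbert–Schmidt norm is $\int|u|^2\,d\gamma_t$. Hence
$$|u(0)|^2\le m\int|u|^2\,d\gamma_t.$$
Apply this with $t=1-\varepsilon^2$ to all translates of $u$, and average over $\gamma_{\varepsilon^2}$. For $\|u\|=1$, this gives
$$m\ge\int|u|^2\,d\gamma_{\varepsilon^2}=\varepsilon^{-r}\int e^{-(\varepsilon^{-2}-1)|\omega|^2/2}\,|u|^2\,d\gamma\ge\varepsilon^{-r}e^{-r(1-\varepsilon^2)/2}.$$
The last step is Jensen's inequality for the probability measure $|u|^2\,d\gamma$.

**Upper bound.** Choose $\tau$ so that $\eta^2:=(1+2\tau^2)^{-1}$ equals $\varepsilon^2r/(r+2)$. Let $u=\frac1m\sum_j\varphi(y_j)$, with independent $y_j\sim N(0,\tau^2I_r)$. Then
$$\mathbb E|u(\omega)|^2=\frac1m+\Big(1-\frac1m\Big)e^{-\tau^2|\omega|^2}.$$
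Consequently,
$$\mathbb E\int(|\omega|^2-r\varepsilon^2)\,|u|^2\,d\gamma=\frac rm\Big[1-\varepsilon^2-(m-1)\,\eta^r(\varepsilon^2-\eta^2)\Big].$$
We have $\eta^r(\varepsilon^2-\eta^2)\ge2\varepsilon^{r+2}/(e(r+2))$. So the expectation is negative for $m=\lfloor3(r+2)\varepsilon^{-r-2}\rfloor$. Some realization then has $\mathcal R(u)\le\varepsilon^2$, and Lemma 1(c) applies. ∎

### C.2 Proof of Theorem 3

Fix $\kappa\in(0,1)$. All asymptotic terms refer to $\varepsilon\to0$ with $r$ and $\kappa$ fixed. In this subsection, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm.

**Lower bound.** Normalize $u$ by $\int|u|^2e^{-|\omega|^2/2}\,d\omega=1$. Then $\int|\omega|^2|u|^2e^{-|\omega|^2/2}\,d\omega\le r\varepsilon^2$. Put
$$v=u\,\mathbf 1_{\{|\omega|\le\sqrt\varepsilon\}},\qquad R=\sqrt{(1-\kappa)\log(1/\varepsilon)}.$$
On $\sqrt\varepsilon<|\omega|\le2R$, we have $e^{|\omega|^2/2}/|\omega|^2\le2/\varepsilon+\varepsilon^{-2(1-\kappa)}$. Hence, uniformly in $u$,
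$$\int_{|\omega|\le2R}|u-v|^2=o(1),\qquad\|v\|_2=1+o(1),\qquad\int|\omega|^2|v|^2\le(1+o(1))\,r\varepsilon^2.$$

Let $B$ be the ball of radius $R$ about the origin. Let $T_u$ and $T_v$ be the operators on $L^2(B)$ with kernels $u(\xi-\xi')$ and $v(\xi-\xi')$. Then
$$\operatorname{rank}T_u\le m,\qquad\|T_u-T_v\|_{\rm HS}^2=o(|B|),\qquad\|T_v\|_{\rm HS}^2\ge(1-o(1))|B|.$$
Take an orthonormal basis $e_1,\dots,e_{m'}$ of $(\ker T_u)^\perp$, so that $m'\le m$. On $\ker T_u$, the operator $T_v$ agrees with $T_v-T_u$. Therefore
$$\sum_j\|T_ve_j\|_2^2\ge(1-o(1))|B|. \tag{8}$$

Extend the $e_j$ by zero, and let hats denote the unitary Fourier transform. Put
$$f=\hat v,\qquad\theta=\frac{(2\pi)^r}{|B|}\sum_j|\hat e_j|^2,\qquad W=\frac{(2\pi)^rm}{|B|}.$$
Bessel's inequality gives $0\le\theta\le1$, and Plancherel's identity gives $\int\theta\le W$. Since $\|T_ve_j\|_2\le\|v*e_j\|_2$, (8) implies $\int|f|^2\theta\ge1-o(1)$.

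Let $A$ be a set of measure $W$ on which $|f|$ is largest. Then $\int_A|f|^2\ge\int|f|^2\theta$. So $\iota:=\int_{A^c}|f|^2=o(1)$.

Set $t=\sqrt{\iota/(\kappa W)}$ and $g=(|f|-t)_+$. Chebyshev's inequality on $A^c$ gives $|\{g>0\}|\le(1+\kappa)W$. Moreover,
$$\|g\|_2\ge\|f\mathbf 1_A\|_2-t\sqrt W=1-o(1),\qquad\|\nabla g\|_2^2\le\|\nabla f\|_2^2\le(1+o(1))\,r\varepsilon^2.$$

The Faber–Krahn inequality states that
$$\|\nabla g\|_2^2\ge\lambda_r\big(b_r/|\{g\ne0\}|\big)^{2/r}\|g\|_2^2$$
for every $g\in H^1(\mathbb R^r)$ with $0<|\{g\ne0\}|<\infty$. Thus
$$(1+\kappa)W\ge(1-o(1))\,b_r\Big(\frac{\lambda_r}{r\varepsilon^2}\Big)^{r/2}.$$
Substitute $m=Wb_rR^r/(2\pi)^r$ and let $\kappa\to0$.

**Upper bound.** Choose a nonzero smooth $f\ge0$, supported in the unit ball, with $\|\nabla f\|_2^2\le(1+\kappa)\lambda_r\|f\|_2^2$. Put
$$L^2=\frac{(1+2\kappa)\lambda_r}{r\varepsilon^2},\qquad D=2\sqrt{(1+\kappa)\log(1/\varepsilon)}.$$
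Scale a fixed densest lattice to obtain a lattice $\Gamma^*$ with minimum distance $D$. Its covolume is $b_r(D/2)^r/\rho_r$. Let $\Gamma=\{y:\ y\cdot w\in2\pi\mathbb Z\text{ for all }w\in\Gamma^*\}$, and define
$$u=\sum_{y\in\Gamma}f(y/L)\,\varphi(y).$$
This is a multiple of a convex combination of features. The number of its nonzero terms is at most
$$(1+o(1))\,\frac{b_r^2}{\rho_r}\Big(\frac{LD}{4\pi}\Big)^r. \tag{9}$$

By Poisson summation, $u$ is proportional to $\sum_{w\in\Gamma^*}g(\omega-w)$. Here $g(\omega)=L^{r/2}\check f(L\omega)$, and $\check f$ is the inverse unitary Fourier transform of $f$. Write $\|P\|_*^2=\int|P|^2e^{-|\omega|^2/2}\,d\omega$. The term $w=0$ satisfies
$$\|g\|_*\to\|f\|_2,\qquad\big\||\omega|\,g\big\|_*^2\le\frac{1+\kappa}{1+2\kappa}\,r\varepsilon^2\|f\|_2^2.$$

For $w\ne0$, split the integral at $|\omega-w|=1$. In the outer region, the rapid decay of $\check f$ gives
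$$|g(\omega-w)|\le CL^{-2}|\omega-w|^{-r-2}\le C'L^{-2}(1+|\omega|)^{r+2}(1+|w|)^{-r-2}.$$
Consequently,
$$\big\|(1+|\omega|)\,g(\cdot-w)\big\|_*\le C''\Big[(2+|w|)\,e^{-(|w|-1)^2/4}+L^{-2}(1+|w|)^{-r-2}\Big].$$
The sum over $w\ne0$ is at most $\varepsilon^{1+\kappa-o(1)}+O(\varepsilon^2)=o(\varepsilon)$. Hence $\mathcal R(u)\le\varepsilon^2$ for small $\varepsilon$. Apply Lemma 1(c), and let $\kappa\to0$ in (9).

Finally, $b_1=2$, $\lambda_1=\pi^2/4$ and $\rho_1=1$, so $c_1=c_1/\rho_1=1$. ∎

## D Proofs for Section 5

**Proof of Proposition 2.** Assume that the left side is finite. Write $\sqrt{p(x)}\,\Psi(x)=\varphi(x)g(x)$, where $g$ takes values in the finite-dimensional space $E$. Since $\langle\Psi,\partial_i\Psi\rangle=0$,
$$\sum_i\mathbb E_p\|\partial_i\Psi\|^2+\frac{I(p)}4=\sum_i\int\|(\partial_i+i\omega_i)g(x)\|^2\,dx=\iint|\xi+\omega_V|^2\,|\hat g(\xi)(\omega)|^2\,d\gamma(\omega)\,d\xi.$$
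Here $\hat g$ is the unitary Fourier transform along $x_0+V$. Each slice $u=\hat g(\xi)(\cdot,\omega_\perp)$ is zero or belongs to $\mathcal E_m$.

In the latter case, $\tilde u(\omega)=u(\omega-\xi)e^{\xi\cdot\omega/2}$ also belongs to $\mathcal E_m$. A change of variables gives
$$\int|\xi+\omega|^2|u|^2\,d\gamma=r\,\mathcal R(\tilde u)\int|u|^2\,d\gamma\ge r\,s_*^2\int|u|^2\,d\gamma.$$
Integrate over $\omega_\perp$ and $\xi$, and use $\int\|g\|^2=1$. ∎

**Proof of Proposition 3.** Write $\Psi(x)=\varphi(x)u$, where $u\in E$ is a polynomial of degree at most $q$. Rotating $\omega$ is unitary on $L^2(\gamma)$. The hypothesis therefore gives $\Psi(Tx)=\varphi(Tx)\,(u\circ T^{-1})$, and so
$$\frac{d}{dt}\Big|_{t=0}\Psi(e^{tA_i}x)=\varphi(x)\big[\,i(\omega\cdot A_ix)\,u-(A_i\omega)\cdot\nabla u\,\big].$$
Apply the slicing argument of Lemma 1(a) with $V=\mathrm{span}(A_1x,\dots,A_rx)$. It shows that the root mean square over $i$ of the norms of the first terms is at least $s_*(r,m)\|u\|$.

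The operator $(A_i\omega)\cdot\nabla$ preserves each Hermite degree $n$. On the corresponding symmetric tensors, it acts as a sum of $n$ copies of $A_i^\top$, one on each factor. Each second term therefore has norm at most $q\|A_i\|\,\|u\|$. The triangle inequality finishes the proof. ∎
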